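# Proportionality Degree Beyond the Average in Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportionality degree judges a cohesive group by the average number of funded projects that its members approve. By this standard, the Method of Equal Shares (MES) and Phragmén's Sequential Rule are tied. We ask what these rules guarantee about the whole distribution of satisfaction inside the group. For approval ballots and arbitrary costs, we describe the worst-case distributions of both rules up to one project per voter. The descriptions break the tie in favour of the axiomatically weaker rule. Up to two projects per voter, Phragmén's guarantee is at least that of MES under every inequality-averse welfare measure. It is larger by a factor of $e/2$ for Nash welfare, and by a logarithmic factor for the harmonic mean, as the group's entitlement grows. We also give a polynomial-time rule that comes within one project per voter of the best possible guarantee for all inequality-averse measures at once.

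## 1 Introduction

In participatory budgeting (PB), residents vote on which public projects to fund from a limited budget. A basic demand on a PB rule is proportionality. If a group agrees on a set $T$ of projects, and its share of the budget would pay for $T$, then it should fare about as well as if $T$ were funded. Such a group is called *$T$-cohesive*.

Axioms such as Extended Justified Representation (EJR) turn this demand into a test that a rule passes or fails. The *proportionality degree* turns it into a number: the smallest average satisfaction that a cohesive group can receive. Filos-Ratsikas, Gogulapati and Kalantzis [2026] studied this number for MES, which satisfies EJR, and for Phragmén's rule, which does not. They found essentially the same value for both, about $|T|/2$ when costs are similar.

Their two worst cases look very different, however. Under MES, the members' satisfactions are spread evenly between almost nothing and about $|T|$. Under Phragmén, every member gets about $|T|/2$. An average cannot tell these outcomes apart, although a member of the group certainly can.

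This motivates our question. *Which distributions of satisfaction can each rule inflict on a cohesive group, and which can no rule avoid?*

### 1.1 Our Contribution

Satisfaction is the number of approved projects that are funded. Guarantees are stated in terms of $\ell=|T|$ and hold for arbitrary costs. Let $u$ be the vector of satisfactions in a $T$-cohesive group, and let $\mathrm{HM}$ denote the harmonic mean.

- **MES (Section 3).** For each $j\le\ell$, less than a $j/\ell$ fraction of the group has satisfaction below $j$. This follows from EJR. Conversely, every distribution with this property occurs, shifted up by one project.
- **Phragmén (Section 4).** We always have $\mathrm{HM}(u+1)>(\ell+1)/2$. Again, every distribution with this property occurs, shifted up by one project.
- **Optimal rules (Section 5).** A new polynomial-time rule guarantees $\mathrm{HM}(u+2)>\ell$. For every inequality-averse measure, this is within one project per voter of the best that any rule can guarantee. A variant, which we do not claim to be efficient, attains the optimum exactly when the projects in $T$ have equal costs.
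- **Comparison (Section 6).** Under every inequality-averse measure, Phragmén's guarantee is at least that of MES, up to two projects per voter. Its guarantee for $2\ell-1$ projects is at least any rule's guarantee for $\ell$ projects.

The table gives the worst-case welfare of a group divided by $\ell$, as $\ell\to\infty$. Welfare is evaluated at $u+2$, since some of these measures vanish when a single voter gets nothing.

| Measure | MES | Phragmén | Best possible |
|---|---|---|---|
| Quadratic mean | $1/\sqrt3$ | $1/2$ | $1$ |
| Arithmetic mean | $1/2$ | $1/2$ | $1$ |
| Gini welfare | $1/3$ | $4/9$ | $8/9$ |
| Geometric mean (Nash) | $1/e$ | $1/2$ | $1$ |
| Harmonic mean | $0$ | $1/2$ | $1$ |

Among the power means with exponent $p\ge-1$, the two rules tie only at $p=1$. The last column also refutes the conjecture of Filos-Ratsikas et al. that they are optimal.

### 1.2 Related Work

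In committee elections, EJR implies average satisfaction $(\ell-1)/2$ [Sánchez-Fernández et al., 2017], and Proportional Approval Voting (PAV) attains the optimal $\ell-1$ [Aziz et al., 2018]. Skowron [2021] proved the bound $(\ell-1)/2$ for Phragmén with a variance potential, and showed it to be nearly tight using staggered payments. We use both ideas. For PB with additive utilities, Skowron [2026a] proves the analogous factor $1/2$ for EJR and for a Phragmén-like rule. This is the best earlier factor that we know for arbitrary costs. These results all concern the average.

The inequality $\mathrm{HM}(u+1)>\ell$ is a familiar step in the analysis of PAV [Aziz et al., 2017; Gölz and Yaghoubizade, 2026; Becker et al., 2026]. We show that no rule can improve on it under any inequality-averse measure, and we extend it to unequal costs at the loss of one project. For equal costs, our inequality for Phragmén is a short step from Skowron's potential argument. The treatment of unequal costs and the converse need further ideas. Lin and Wang [2026] obtain a related factor of two for Phragmén and the core of committee elections.

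Our rule combines known ingredients. It charges projects against a PAV-like score, as do Skowron [2026b] and Baychkov [2026]. Its correction term is a smoothed Nash objective [Fain et al., 2018] with a discount for each project. Such discounts appear in the fractional setting in the work of Kroer and Peters [2025] and Goel et al. [2026]. Its add-or-delete analysis follows the plan of the core existence proofs of Becker et al. [2026] and Skowron [2026b].

## 2 Preliminaries

An instance consists of a set $N$ of $n$ voters, a set $P$ of $m$ projects with costs $c(t)>0$, a budget, and a ballot $A_i\subseteq P$ for each voter. **We rescale costs so that the budget is $n$.** A rule returns a *feasible* set $W$, meaning that $c(W)\le n$. We write $N_t$ for the supporters of $t$ and $u_i=u_i(W)=|A_i\cap W|$. A *committee election* is an instance with equal costs whose budget is a multiple of that cost.

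**Definition 1 (Cohesiveness and EJR [Peters et al., 2021]).** For nonempty $T\subseteq P$, a group $V$ is *$T$-cohesive* if $T\subseteq A_i$ for all $i\in V$ and $c(T)\le|V|$. An outcome satisfies *EJR* if every $T$-cohesive group has a member with $u_i\ge|T|$.

Throughout, $\ell=|T|$, $v=|V|$ and $u_V=(u_i)_{i\in V}$.

A *vector* is a nonempty list of nonnegative reals, of any finite length. We write $x+a$ for the result of adding $a$ to every entry. If $x$ has length $r$ and $q\in(0,1]$, let $x^\uparrow(q)$ be its $\lceil qr\rceil$-th smallest entry. The generalized Lorenz curve of $x$ is $L_x(q)=\int_0^q x^\uparrow$.

**Definition 2 (Welfare Measure).** A *measure* is a real function $\Phi$ on vectors such that $x^\uparrow\ge y^\uparrow$ implies $\Phi(x)\ge\Phi(y)$. It is *inequality-averse* if $L_x\ge L_y$ implies $\Phi(x)\ge\Phi(y)$. It is *homogeneous* if $\Phi(ax)=a\Phi(x)$ for all $a>0$.

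This is the standard notion of inequality aversion [Shorrocks, 1983]. In particular, replacing some entries by their mean never lowers such a measure. Two families of examples will recur:

- The power means $M_p$, which are inequality-averse for $p\le1$.
- The rank-weighted means $G_w(x)=\int_0^1 w\,x^\uparrow$, where $w\ge0$ is bounded and nonincreasing with $\int_0^1w=1$ [Weymark, 1981]. All are inequality-averse. Gini welfare has $w(q)=2(1-q)$.

**Definition 3 ($\Phi$-Degree).** For a rule $f$, let $d_f(\Phi,\ell)$ be the infimum of $\Phi(u_V)$ over all instances, all $T$ with $|T|=\ell$, and all $T$-cohesive groups $V$.

The arithmetic mean gives the usual proportionality degree. To express additive losses, we put $\Phi^{+a}(x)=\Phi(x+a)$. Our benchmark is
$$h(\Phi,\lambda)=\inf\{\Phi(y): y\text{ is an integer vector with }\mathrm{HM}(y+1)>\lambda\}.$$

A rule *realizes* $z$ at level $\ell$ if some committee election has a $T$-cohesive group $V$, with $|T|=\ell$, such that under every tie-breaking the rule spends the whole budget and $u_V^\uparrow=z^\uparrow$. No budget is left over in such an election. Our results on MES and Phragmén therefore also hold for their versions with exhaustion.

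Finally, for a positive vector $x$ and $g\ge0$,
$$L_x(q)\ge q^2\,\mathrm{HM}(x)\qquad\text{and}\qquad \mathrm{HM}(x+g)\ge\mathrm{HM}(x)+g.\tag{1}$$
The first inequality is Cauchy–Schwarz on $(0,q]$. The second is Jensen's inequality for the concave map $a\mapsto a/(1+ga)$, applied to the numbers $1/x_i$.

## 3 Satisfaction under the Method of Equal Shares

**Definition 4 (MES [Peters et al., 2021]).** Each voter starts with a balance $b_i=1$. An unselected project $t$ is *$\rho$-affordable* if $\sum_{i\in N_t}\min(b_i,\rho)=c(t)$. While some project is affordable, the rule selects one with the least $\rho$ and charges each supporter $\min(b_i,\rho)$.

MES satisfies EJR [Peters et al., 2021]. Call an integer vector *$\ell$-admissible* if, for each $j\in\{1,\dots,\ell\}$, the fraction of its entries below $j$ is less than $j/\ell$. The lower bound is the usual argument from EJR.

**Theorem 1.** *If an outcome satisfies EJR and $V$ is $T$-cohesive, then $u_V$ is $\ell$-admissible.*

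*Proof.* The $j$ cheapest projects of $T$ cost at most $jv/\ell$. If at least that many members had satisfaction below $j$, they would be cohesive for these projects and would violate EJR. ∎

For the converse, we adapt the instance of Filos-Ratsikas et al., choosing the sizes of the outside groups freely.

**Theorem 2.** *If $y$ is $\ell$-admissible, then MES realizes $y+1$ at level $\ell$.*

*Proof.* Let $y$ have length $C$, and let every project cost $C$. The group $V$ has $\ell$ voters for each entry of $y+1$. Write $z_i$ for the entry of voter $i$. The set $T$ consists of $\ell$ projects approved exactly by $V$, so $V$ is $T$-cohesive.

Each $i\in V$ also has $z_i$ private projects. They are approved by $i$ and by $Cz_i-1$ helpers of her own, who approve nothing else.

Suppose that no project of $T$ has been selected yet. Then each remaining private project of $i$ is $(1/z_i)$-affordable. Let $j$ be the largest $z_i$ among voters with a private project remaining. The members with $z_i>j$ have spent everything. At any price $\rho\le1/j$, the group can therefore raise at most
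$$|\{i\in V:z_i\le j\}|/j<C.$$
This inequality is admissibility when $j\le\ell$, and follows from $v=C\ell$ when $j>\ell$. So the next project selected is private.

By induction, MES selects all the private projects, after which no voter has money left. Thus $u_i=z_i$ for all $i\in V$. ∎

Every $\ell$-admissible $y$ satisfies $y^\uparrow\ge(0,1,\dots,\ell-1)^\uparrow$, and the vector $(0,1,\dots,\ell)$ is $\ell$-admissible. Hence, for every measure,
$$\Phi(0,1,\dots,\ell-1)\ \le\ d_{\mathrm{MES}}(\Phi,\ell)\ \le\ \Phi(1,2,\dots,\ell+1).\tag{2}$$

## 4 Satisfaction under Phragmén's Sequential Rule

**Definition 5 (Phragmén [Los et al., 2022]).** Voters start with no credit and earn it at unit rate. As soon as the supporters of an unselected project together hold its cost, the project is selected and their credits are reset to zero. The rule stops when a selection would exceed the budget, or when no supported project remains.

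**Theorem 3.** *For arbitrary costs, Phragmén's rule gives every $T$-cohesive group*
$$\mathrm{HM}(u_V+1)>\frac{\ell+1}{2}.$$

*Proof.* Only $n$ credits are issued by time 1, so no selection up to that time exceeds the budget. Let $W_1$ be the set selected up to and including time 1. Put $S=T\cap W_1$ and $s=|S|$. If $S=T$ we are done. Otherwise, let $v\rho$ be the smallest cost in $T\setminus S$.

Write $b_i$ for the credit of $i$, and $\bar b$ for the average credit in $V$. A project of cost $v\rho$ approved by all of $V$ remains unselected. Hence $\bar b\le\rho$ throughout $[0,1]$, and $\bar b<\rho$ after the selections at time 1.

*The potential.* Let $Q=\sum_{i\in V}(b_i-\bar b)^2$. Earning credit does not change $Q$. We process the resets caused by a selection one voter at a time. When a member pays $p$, the potential changes by
$$2p\bar b-p^2-p^2/v\ \le\ 2\rho p-p^2.$$

The selections from $S$ cut the run up to time 1 into $s+1$ epochs. Each epoch starts with all credits in $V$ equal to zero, and so with $Q=0$. Let $e_{ij}$ be the credit of $i$ at the end of epoch $j$. For $j\le s$ this is her payment for the $j$-th project of $S$, and for $j=s+1$ it is her final leftover. Let $\bar e_j$ be its average over $V$.

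Let $O_i=(A_i\cap W_1)\setminus T$, let $p_{it}$ be the payment of $i$ for $t\in O_i$, and put $\mu=\frac1v\sum_{i\in V}\sum_{t\in O_i}p_{it}$. Adding up the changes of $Q$ within the epochs gives
$$\frac1v\sum_{i\in V}\Big[\sum_{j=1}^{s+1}(e_{ij}-\bar e_j)^2+\sum_{t\in O_i}p_{it}^2\Big]\le2\rho\mu.\tag{3}$$

*Total spending.* Each member earns one unit, so $\sum_je_{ij}+\sum_{t\in O_i}p_{it}=1$. Averaging gives $\sum_j\bar e_j=1-\mu$. The group pays at most $c(S)$ for $S$, so
$$\mu>1-\frac{c(S)}v-\rho\ \ge\ \frac{c(T\setminus S)}v-\rho\ \ge\ (\ell-s-1)\rho.\tag{4}$$

*Individual satisfaction.* Fix $i\in V$. Consider the $s+1$ numbers $e_{ij}-\bar e_j+2\rho$ together with the numbers $p_{it}$ for $t\in O_i$. There are at most $u_i+1$ of them. Their sum is
$$\Lambda=\mu+2\rho(s+1),$$
which does not depend on $i$. By Cauchy–Schwarz, the sum of their squares is at least $\Lambda^2/(u_i+1)$.

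Now average over $V$. The terms linear in $e_{ij}-\bar e_j$ cancel, and (3) yields
$$\frac{\Lambda^2}{\mathrm{HM}(u_V+1)}\le2\rho\mu+4\rho^2(s+1)=2\rho\Lambda.$$
Together with (4), this gives
$$\mathrm{HM}(u_V+1)\ge s+1+\frac{\mu}{2\rho}>\frac{\ell+s+1}2.\qquad∎$$

Up to one project per voter, this single inequality is all that the rule guarantees.

**Theorem 4.** *If $y$ is an integer vector with $\mathrm{HM}(y+1)>\ell/2$, then Phragmén's rule realizes $y+1$ at level $\ell$.*

*Proof.* Write $y+1=(z_1,\dots,z_r)$. Choose a positive integer $K$ and $\varepsilon>0$ with
$$\frac{K+1}{2K}\cdot\frac1r\sum_{a=1}^r\frac1{z_a}+\varepsilon<\frac1\ell.\tag{5}$$
Every project costs $C=r\cdot K!$. The instance has three parts.

- The group $V$ has $C\ell$ voters, divided equally into types $(a,j)$ with $1\le a\le r$ and $1\le j\le K$. The set $T$ consists of $\ell$ projects approved exactly by $V$.
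- Each member of type $(a,j)$ has $z_a$ private projects and $CKz_a/j-1$ helpers of her own. She and all her helpers approve the first private project. She and a fixed set of $Cz_a-1$ of these helpers approve the others.
- Let $n_0$ be the number of voters so far. Add a party of $n_1\ge(n_0+C)/\varepsilon$ voters, chosen so that $C$ divides $n=n_0+n_1$. They approve $n/C+1$ new projects.

By time $1+\varepsilon$, the party alone would have spent more than $(1+\varepsilon)n_1-C\ge n$. So the rule stops by that time. Since all costs are equal, it stops with the budget fully spent.

As long as no project of $T$ is selected, a member of type $(a,j)$ obtains her private projects at the times
$$\frac{j/K+k}{z_a},\qquad k=0,\dots,z_a-1.$$
These are exactly the points of the grid $(j/K+\mathbb Z)/z_a$ that lie in $(0,1]$. Her credit at a time $\tau\le1$ is thus at most the distance from $\tau$ to the last grid point strictly before $\tau$.

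As $j$ varies, these $K$ distances lie in $(0,1/z_a]$ and are spaced $1/(Kz_a)$ apart. Their average is therefore at most $(K+1)/(2Kz_a)$. By (5), the average credit in $V$ stays below $1/\ell$ until time $1+\varepsilon$, so the total stays below $C$.

Hence no project of $T$ is ever selected. All private projects are selected by time 1, and each member of type $(a,j)$ has satisfaction $z_a$. ∎

Theorems 3 and 4 give, for every measure,
$$h\big(\Phi,\tfrac{\ell+1}2\big)\ \le\ d_{\mathrm{Phr}}(\Phi,\ell)\ \le\ h\big(\Phi^{+1},\tfrac\ell2\big).\tag{6}$$

## 5 The Best Possible Guarantee

Different measures might be expected to call for different rules. We show that one rule serves all inequality-averse measures.

The starting point is the PAV score minus the cost. That objective treats all funded projects alike, so a group that receives a few cheap projects appears to have used much of its share. We correct this by discounting such projects.

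Let $\delta_0=1/(8(m+1)^3)$. Fix $\delta\in\{0,\delta_0\}$ and put $\gamma_t=c(t)+\delta$. For $W\subseteq P$, $\alpha>0$ and discounts $\theta\in(0,1]^W$, define
$$Z_i=\alpha+\sum_{t\in A_i\cap W}\theta_t,\qquad R_t=\sum_{i\in N_t}\frac1{Z_i},\qquad F_\alpha(W,\theta)=\sum_{i\in N}\ln Z_i-\sum_{t\in W}\gamma_t\ln\theta_t.$$

In the variables $\xi_t=-\ln\theta_t\ge0$, the function $F_\alpha$ is convex. It is also at least $n\ln\alpha+\sum_t\gamma_t\xi_t$, so it has a minimizer. Its partial derivatives are $\gamma_t-\theta_tR_t$. Every minimizer therefore satisfies, for all $t\in W$,
$$\theta_tR_t\le\gamma_t,\quad\text{with equality if }\theta_t<1.\tag{7}$$

**Definition 6 (Discounted PAV).** Let $H_k$ be the $k$-th harmonic number. Define
$$E(W)=\min_\theta F_1(W,\theta)+\sum_{i\in N}\big(H_{u_i(W)}-\ln(1+u_i(W))\big),\qquad \mathrm{sc}(W)=E(W)-\sum_{t\in W}\gamma_t.$$
A set $W$ is *stable* if every addition of one project raises $\mathrm{sc}$ by less than $\delta$, and every deletion of one project raises it by at most $\delta$. The rule returns a stable set.

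When no discount is applied, $E$ is the PAV score. Note that when $u_i$ rises from $k-1$ to $k$, her term in the second sum of $E$ rises by $\varphi(1/k)$. Here $\varphi(x)=x-\ln(1+x)$ is nonnegative and increasing for $x\ge0$.

**Lemma 1.** *Every stable set is feasible.*

*Proof.* Suppose that $c(W)>n$. Choose $\alpha>0$ with $(1+\alpha)n<c(W)$, and let $\theta$ minimize $F_\alpha(W,\cdot)$. We have
$$\sum_{t\in W}\theta_tR_t=\sum_{i\in N}\frac{Z_i-\alpha}{Z_i}\le n.$$
So some $d\in W$ has $(1+\alpha)\theta_dR_d<c(d)$. By (7), $\theta_d=1$.

Let $\theta'$ minimize $F_1(W\setminus\{d\},\cdot)$, with corresponding values $Z_i'$. Let $\beta$ be the smallest of $1/(1+\alpha)$ and the ratios $\theta'_t/\theta_t$ for $t\in W\setminus\{d\}$. For every voter,
$$Z_i'\ge1+\beta(Z_i-\alpha-1)=\beta Z_i+1-\beta(1+\alpha).$$

If $\beta<1/(1+\alpha)$, then $Z_i'>\beta Z_i$ for all $i$, and some $t$ has $\theta'_t=\beta\theta_t<1$. Applying (7) to both minimizers then gives the contradiction
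$$\gamma_t=\theta_t'\sum_{i\in N_t}\frac1{Z_i'}<\theta_tR_t\le\gamma_t.$$
Hence $\beta=1/(1+\alpha)$, and $Z_i'\ge Z_i/(1+\alpha)$ for all $i$.

Extend $\theta'$ to $W$ by setting $\theta'_d=1$. For $i\in N_d$ we have $Z_i'\le u_i(W)$, so $\varphi(1/u_i(W))\le\varphi(1/Z_i')$. Therefore
$$E(W)-E(W\setminus\{d\})\le\sum_{i\in N_d}\Big[\ln\Big(1+\frac1{Z_i'}\Big)+\varphi\Big(\frac1{Z_i'}\Big)\Big]=\sum_{i\in N_d}\frac1{Z_i'}\le(1+\alpha)R_d<c(d).$$
Deleting $d$ thus raises the score by more than $\gamma_d-c(d)=\delta$, and $W$ is not stable. ∎

**Lemma 2.** *Let $W$ be stable, let $b\notin W$ have a supporter, and let $\theta$ minimize $F_1(W\cup\{b\},\cdot)$. Then $\theta_b=1$,*
$$R_b<\gamma_b+\delta-\frac1{2(m+1)^2},\qquad\text{and}\qquad\sum_{i\in N_b}\frac1{u_i(W)+1}<\gamma_b+\delta.$$

*Proof.* The restriction of $\theta$ to $W$ is a candidate in the minimum defining $E(W)$. By stability,
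$$\gamma_b+\delta>E(W\cup\{b\})-E(W)\ge\sum_{i\in N_b}\Big[-\ln\Big(1-\frac{\theta_b}{Z_i}\Big)+\varphi\Big(\frac1{u_i(W)+1}\Big)\Big]+\gamma_b\ln\frac1{\theta_b}.\tag{8}$$
Using $\varphi\ge0$, $-\ln(1-x)\ge x+x^2/2$ and $Z_i\le m+1$, we obtain
$$\gamma_b+\delta>\theta_bR_b+\frac{\theta_b^2}{2(m+1)^2}+\gamma_b\ln\frac1{\theta_b}.\tag{9}$$

Suppose that $\theta_b<1$. Then $\theta_bR_b=\gamma_b$ by (7), so the last two terms of (9) sum to less than $\delta$. If $\theta_b\le1/e$, the last term is at least $\gamma_b>\delta$. Otherwise, the middle term exceeds $1/(16(m+1)^2)\ge\delta$. Both cases are contradictory. So $\theta_b=1$, and (9) is the first claimed inequality.

Finally, $Z_i-1\le u_i(W)+1$ for $i\in N_b$. Hence $-\ln(1-1/Z_i)\ge\ln\big(1+\frac1{u_i(W)+1}\big)$. Each bracket in (8) is thus at least $1/(u_i(W)+1)$, which gives the second inequality. ∎

**Theorem 5.** *For arbitrary costs, stable sets exist and are feasible. Every stable set gives every $T$-cohesive group*
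$$\mathrm{HM}(u_V+2)>\ell.$$
*For $\delta=\delta_0$ and rational costs, a stable set can be found in polynomial time. For $\delta=0$, every stable set also gives*
$$\mathrm{HM}(u_V+1)>\frac{c(T)}{\max_{t\in T}c(t)}.$$

*Proof.* Feasibility is Lemma 1.

*The guarantees.* Both are immediate if $T\subseteq W$. Otherwise, let $b$ be a cheapest project of $T\setminus W$, and take $\theta$ and $Z_i$ from Lemma 2. Put
$$R=\sum_{i\in V}\frac1{Z_i},\qquad g=\sum_{t\in T\cap W}(1-\theta_t).$$

For $t\in T\cap W$, condition (7) gives $\theta_tR\le c(t)+\delta$. For $t\in T\setminus W$, Lemma 2 gives $R\le R_b<c(t)+2\delta-1/(2(m+1)^2)$. Summing over $T$,
$$(\ell-g)R<c(T)+2m\delta-\frac1{2(m+1)^2}<v.$$
Thus $\mathrm{HM}\big((Z_i)_{i\in V}\big)>\ell-g$. Every member approves all of $T\cap W$, so $Z_i+g\le u_i+2$. The second inequality in (1) now gives $\mathrm{HM}(u_V+2)>\ell$.

For $\delta=0$, Lemma 2 also gives $\sum_{i\in V}1/(u_i+1)<c(b)$. Hence $\mathrm{HM}(u_V+1)>v/c(b)\ge c(T)/\max_{t\in T}c(t)$.

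*Existence and computation.* For $\delta=0$, an inclusion-maximal maximizer of $\mathrm{sc}$ is stable.

Now let $\delta=\delta_0$. When $\alpha=1$ we have $R_t\le n$, so (7) places the minimizer in the box $0\le\xi_t\le\ln(n/\delta)$. Convex minimization over this box approximates $\mathrm{sc}(W)$ to within $\delta/8$ in polynomial time [Grötschel et al., 1988].

Start from $\emptyset$, and add or delete a project whenever the estimated gain exceeds $\delta/2$. Each move truly gains more than $\delta/4$. Since $\mathrm{sc}(\emptyset)=0$ and $\mathrm{sc}\le nH_m$, there are $O(nm^3\log m)$ moves. At termination no move gains more than $3\delta/4$, so the set is stable. ∎

We next give the matching upper bound. It extends the overlapping-groups idea of Aziz et al. [2018] from one distribution to all of them.

**Theorem 6.** *Let $y$ be an integer vector with $\mathrm{HM}(y+1)>\ell$. There is a committee election in which every feasible outcome leaves some $T$-cohesive group, with $|T|=\ell$, with $L_{u_V}\le L_y$.*

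*Proof.* Let $y$ have length $r$, and put $\sigma=1/\mathrm{HM}(y+1)<1/\ell$. Choose an integer $M>\max_ay_a+1$ with $\ell\sigma M\le M-1$. Let $K$ be a positive common multiple of the numbers $\binom{M-1}{y_a}$.

Take disjoint bundles $T_1,\dots,T_M$ of $\ell$ projects each. For each $a\le r$ and each set of $y_a+1$ bundles, create $K/\binom{M-1}{y_a}$ voters of type $a$ who approve exactly those bundles.

Each bundle then has $K$ supporters of each type. There are $KM/(y_a+1)$ voters of type $a$ in total, so $n=rKM\sigma$. Let every project cost $n/(M-1)$. A bundle costs $\ell rKM\sigma/(M-1)\le rK$, so its supporters are cohesive for it.

A feasible $W$ has at most $M-1$ projects, and so misses some bundle $T$ entirely. Let $V$ be the supporters of $T$. A uniformly random member of type $a$ approves a uniformly random set of $y_a$ of the other $M-1$ bundles. The mean satisfaction of this type is therefore $y_a|W|/(M-1)\le y_a$.

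Replace each member's satisfaction by the mean of her type, and then raise it to $y_a$. Neither step lowers the Lorenz curve, and the result has the same distribution as $y$. ∎

**Corollary 1.** *For every inequality-averse $\Phi$, every $\ell$ and every rule $f$,*
$$d_f(\Phi,\ell)\ \le\ h(\Phi,\ell)\ \le\ d_{\mathrm{DPAV}}(\Phi^{+1},\ell),$$
*where DPAV is either version of Discounted PAV. The first inequality holds already on committee elections. If $\delta=0$ and the projects of $T$ have equal costs, then Discounted PAV gives $\Phi(u_V)\ge h(\Phi,\ell)$.*

*Proof.* The first inequality is Theorem 6. The other claims follow from Theorem 5, taking $y=u_V+1$ and $y=u_V$, respectively, in the definition of $h$. ∎

A PAV committee of size $k$ satisfies $\sum_{i\in N_t}1/(u_i+1)<n/k$ for every unselected $t$ [Becker et al., 2026, Theorem 4.1]. This implies $\mathrm{HM}(u_V+1)>\ell$. So, by Theorem 6, PAV is exactly optimal on committee elections for every inequality-averse measure.

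## 6 Comparing the Rules

**Theorem 7.** *For every inequality-averse $\Phi$, every $\ell$ and every rule $f$,*
$$d_{\mathrm{Phr}}(\Phi^{+2},\ell)\ge d_{\mathrm{MES}}(\Phi,\ell)\qquad\text{and}\qquad d_{\mathrm{Phr}}(\Phi,2\ell-1)\ge d_f(\Phi,\ell).$$

*Proof.* Under Phragmén, Theorem 3 and (1) give $L_{u_V+2}(q)\ge(\ell+1)q^2/2+q$. The vector $z=(1,\dots,\ell+1)$ satisfies $z^\uparrow(q)\le(\ell+1)q+1$. Hence $L_z\le L_{u_V+2}$, and the first claim follows from (2).

The second claim combines (6) with Corollary 1. ∎

To quantify the differences, define the *rate* of $f$ as $\lim_{\ell\to\infty}d_f(\Phi^{+2},\ell)/\ell$. For homogeneous $\Phi$, let $\eta(\Phi)$ be the infimum of $\Phi(x)/\mathrm{HM}(x)$ over positive vectors $x$.

**Theorem 8.** *For every homogeneous measure $\Phi$, Phragmén has rate $\eta(\Phi)/2$. If $\Phi$ is also inequality-averse, then Discounted PAV has rate $\eta(\Phi)$, and no rule has a higher rate. Moreover:*

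1. *For $M_p$ with $p\ge-1$, we have $\eta=1$, and the best possible rate is $1$. The rate of MES is $(1+p)^{-1/p}$, read as $1/e$ at $p=0$ and as $0$ at $p=-1$. It is below $1/2$ for $p<1$ and above $1/2$ for $p>1$. At $p=-1$, we have $d_{\mathrm{MES}}(\Phi^{+2},\ell)\sim\ell/\ln\ell$.*
2. *For $G_w$, we have $\eta=\big(\int_0^1\sqrt w\big)^2$, and the rate of MES is $\int_0^1q\,w(q)\,dq$. This is strictly below Phragmén's rate unless $G_w$ is the mean of the worst-off $q_0$-fraction for some $q_0\in(0,1]$.*

*Proof.* The lower bounds on the rates follow from $\Phi\ge\eta\cdot\mathrm{HM}$ and Theorems 3 and 5.

For the upper bounds, fix a positive $x$ with $\mathrm{HM}(x)=1$, and let $y=\lceil\lambda x\rceil$ entrywise. Then $\mathrm{HM}(y+1)>\lambda$ and $y+3\le(\lambda+4/\min_ax_a)\,x$. Hence $\limsup_{\lambda\to\infty}h(\Phi^{+3},\lambda)/\lambda\le\eta$. Now apply (6) and Corollary 1 to $\Phi^{+2}$.

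By (2), $d_{\mathrm{MES}}(\Phi^{+2},\ell)$ lies between $\Phi(2,\dots,\ell+1)$ and $\Phi(3,\dots,\ell+3)$. For $M_p$ with $p>-1$ and for $G_w$, both bounds divided by $\ell$ converge, by Riemann sums, to the value of the measure on the uniform distribution on $[0,1]$. For $p=-1$, both are asymptotic to $\ell/\ln\ell$. This gives the stated rates of MES.

*Power means.* We have $M_p\ge\mathrm{HM}$, with equality on constant vectors, so $\eta=1$. Theorem 5 then gives rate at least $1$ for every $p\ge-1$. An instance with one voter and $\ell$ affordable projects shows that no rule does better. The power mean of the uniform distribution is strictly increasing in $p$ and equals $1/2$ at $p=1$.

*Rank-weighted means.* Cauchy–Schwarz gives $G_w(x)/\mathrm{HM}(x)\ge(\int\sqrt w)^2$. To approach equality, let $w_a$ be the mean of $w$ on the $a$-th of $r$ equal intervals, and take $x_a=(w_a+\varepsilon)^{-1/2}$. Then
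$$\frac{G_w(x)}{\mathrm{HM}(x)}\le\Big(\frac1r\sum_{a=1}^r\sqrt{w_a+\varepsilon}\Big)^2,$$
which tends to $(\int\sqrt w)^2$ as $r\to\infty$ and $\varepsilon\to0$.

Finally, since $w$ is nonincreasing,
$$\frac12\Big(\int_0^1\sqrt w\Big)^2=\int_0^1\sqrt{w(q)}\int_0^q\sqrt{w(q')}\,dq'\,dq\ \ge\ \int_0^1q\,w(q)\,dq.$$
Equality holds exactly when $w$ is, almost everywhere, constant on an initial interval and zero afterwards. ∎

## 7 Conclusion and Future Work

MES and Phragmén reach the same worst-case average in different ways. MES may spread a group's satisfaction evenly over the range from $0$ to $|T|$. Phragmén obeys the same harmonic constraint as an optimal rule, at half the scale. Up to a constant number of projects per voter, an inequality-averse observer never prefers the guarantee of MES. These are worst-case statements, and we have not evaluated the new measures on real elections.

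Two questions remain open. The first is whether $\mathrm{HM}(u_V+1)>|T|$ can always be achieved when the costs within $T$ differ. A positive answer would remove the one-project gap in Corollary 1, and would imply EJR. The second is whether the guarantee of Theorem 5 can be combined with EJR or the core. We claim neither property for Discounted PAV.

## References

- Aziz, H., Brill, M., Conitzer, V., Elkind, E., Freeman, R., and Walsh, T. (2017). Justified representation in approval-based committee voting. *Social Choice and Welfare* 48(2).
- Aziz, H., Elkind, E., Huang, S., Lackner, M., Sánchez-Fernández, L., and Skowron, P. (2018). On the complexity of extended and proportional justified representation. *AAAI*.
- Baychkov, A. (2026). Beyond the limits of welfarism: An affordable Proportional Approval Voting rule. arXiv:2611.33521.
- Becker, P., Greger, M., and Peters, D. (2026). Existence of the core in approval-based committee elections. arXiv:2609.11912.
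- Fain, B., Munagala, K., and Shah, N. (2018). Fair allocation of indivisible public goods. *EC*.
- Filos-Ratsikas, A., Gogulapati, S., and Kalantzis, G. (2026). Proportionality degree in participatory budgeting. arXiv:2603.09660.
- Goel, Jiang, and Zhou (2026). The fractional Nash core, as described in arXiv:2612.42971, Appendix B.5.
- Gölz, P., and Yaghoubizade, H. (2026). Approval-based apportionment: Like portioning, approximately like committee voting. arXiv:2608.27605.
- Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Kroer, C., and Peters, D. (2025). Computing Lindahl equilibrium for public goods with and without funding caps. *EC*.
- Lin and Wang (2026). A 2-approximation of the core by sequential Phragmén, as reported by Becker et al. (2026).
- Los, M., Christoff, Z., and Grossi, D. (2022). Proportional budget allocations: Towards a systematization. *IJCAI*.
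- Peters, D., Pierczyński, G., and Skowron, P. (2021). Proportional participatory budgeting with additive utilities. *NeurIPS*.
- Sánchez-Fernández, L., Elkind, E., Lackner, M., Fernández, N., Fisteus, J., Basanta Val, P., and Skowron, P. (2017). Proportional justified representation. *AAAI*.
- Shorrocks, A. (1983). Ranking income distributions. *Economica* 50.
- Skowron, P. (2021). Proportionality degree of multiwinner rules. *EC*.
- Skowron, P. (2026a). A general theory of proportionality with additive utilities. arXiv:2602.08504.
- Skowron, P. (2026b). Core up-to-one for participatory budgeting with additive utilities. arXiv:2609.15928.
- Weymark, J. (1981). Generalized Gini inequality indices. *Mathematical Social Sciences* 1.
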